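\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\title{On the number of partial derivatives needed for convex minimization
in non-Euclidean geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function on $\RR^n$ is to be minimized to accuracy $\eps$ over a convex set of
$\ell_1$-radius $R$ by a randomized method. One query returns one exact partial derivative at
an arbitrary point. We show that in high dimension the cost is of order $n$, with no factor
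depending on $\eps$. If the partial derivatives are $L$-Lipschitz in the Euclidean norm and
$\kappa=LR^2/\eps$, then $n+\widetilde O(\min\{\kappa^2,\,n^{3/4}\kappa^{1/2}\})$ queries
suffice. If the function is only $M$-Lipschitz in that norm, then
$2n+\widetilde O(\sqrt n\,(MR/\eps)^5)$ suffice. In the smooth case on the $\ell_1$-ball, with
$\|\nabla f(0)\|_2\leqslant LR$ and $2\leqslant\kappa\leqslant\sqrt n$, the optimal number of
derivatives along $k$-sparse directions is $n/k+\kappa^2$, up to logarithms, for every $k$.

Bibliography: 23 titles.
\end{abstract}

\section{Introduction}

Let $f$ be a convex function on $\RR^n$ whose gradient is $L$-Lipschitz in the Euclidean norm,
let its minimizer have $\ell_1$-norm at most $R$, and put $\kappa=LR^2/\eps$. We study how many
directional derivatives are needed to reach accuracy $\eps$ when the directions must be sparse,
and above all when they must be coordinate vectors. The symbol $\widetilde O$ hides logarithmic
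factors.

A vector $\zeta$ uniformly distributed on the unit sphere has $\|\zeta\|_\infty$ of order
$\sqrt{\ln n/n}$. Moment bounds of this kind were used for gradient-free methods in 2015
in~\cite{Duchi,Shamir}, and were given explicit constants by Gorbunov, Vorontsova and
Gasnikov~\cite{GVG}. They are the reason why accelerated directional search~\cite{ACDS} needs
only $\widetilde O(\sqrt{n\kappa})$ derivatives. A coordinate vector has $\infty$-norm one, and
for it this gain disappears.

The known guarantees for partial derivatives are products of $n$ and a power of $\kappa$.
Accelerated coordinate descent~\cite{Nes12,LS} uses $O(n\sqrt\kappa)$ of them. Greedy
coordinate descent~\cite{Nutini} makes few steps, but each step needs a whole gradient, unless
$f$ has special structure~\cite{Dhillon}. In 2026 it was shown that on the $\ell_1$-ball
$\widetilde O(\kappa^{1/3})$ gradients suffice, and that in high dimension this exponent is
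optimal~\cite{Loginov}. This gives $\widetilde O(n\kappa^{1/3})$ partial derivatives. For
$M$-Lipschitz functions the corresponding count is $\widetilde O(nMR/\eps)$~\cite{Bullins}.

We show that the product can be replaced by a sum. After a single full gradient, a number of
partial derivatives depending only logarithmically on $n$ is enough. The main results are the
following.
\begin{itemize}
\item Theorem~\ref{th:smooth} gives the bound
$n+\widetilde O(\min\{\kappa^2,n^{3/4}\kappa^{1/2}\})$. It is optimal up to a constant for
$2\leqslant\kappa\leqslant\sqrt n/\ln^{3/2}n$. Logarithms aside, it improves on
$n\kappa^{1/3}$ for $1\ll\kappa\ll n^{3/2}$.
\item Theorem~\ref{th:sparse} determines, up to logarithms, the trade-off between the sparsity
of the directions and the number of queries on the $\ell_1$-ball, for $\kappa\leqslant\sqrt n$
and $\|\nabla f(0)\|_2\leqslant LR$.
\item Theorem~\ref{th:nonsmooth} shows that $O(n)$ queries suffice in high dimension even if
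$f$ is only Lipschitz in the Euclidean norm.
\end{itemize}
Section~3 extends the effect to $\ell_p$-balls for all $p<2$; at $p=2$ it fails. It also shows
that methods which move only along coordinates where they have seen a nonzero derivative need
$\Omega(n\min\{n,\kappa^{1/3}\})$ queries. So the usual chain lower bounds do not describe this
oracle.

Several ingredients are borrowed. The variance bound for symmetric differences is
Shamir's~\cite{Shamir}. Sampling an index from the difference of two iterates comes
from~\cite{CJST}, and writing a difference of gradients as a random Hessian--vector product
appears in~\cite{Arjevani}. Powell and Toint~\cite{PT} used symmetry to save evaluations in
estimating sparse Hessians. Our two-loop scheme follows Lan's gradient sliding~\cite{Lan}.
The step that appears to be new is to move the dense random direction out of the derivative and
into the query point.

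\section{Statement of the problem and formulation of the results}

Throughout, $n\geqslant8$, the vectors $e_1,\dots,e_n$ form the standard basis, $B_p$ is the
unit $\ell_p$-ball, and $c,C$ are positive absolute constants that may change from line to
line. We are given a convex compact set $Q$ with $0\in Q\subset RB_1$. After a translation this
covers the simplex. The function $f\colon\RR^n\to\RR$ is convex, and $f'$ is a fixed Borel
selection of its subgradients, with coordinates $\partial_if$.

A \emph{$k$-query} consists of a point $x\in\RR^n$ and a vector $u$ with at most $k$ nonzero
entries. The answer is $\la f'(x),u\ra$. Thus a $1$-query is a partial derivative. Function
values are not available. An adaptive randomized method \emph{solves} a class of problems with
$N$ queries if it never makes more than $N$ queries and, for each $f$ in the class, returns
$\hat x\in Q$ with $f(\hat x)-\min_Qf\leqslant\eps$ with probability at least $2/3$.

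In the smooth case we assume only that $f$ is differentiable and
\begin{equation}\label{eq:smooth}
|\partial_if(x)-\partial_if(y)|\leqslant L\|x-y\|_2\qquad\text{for all }i,x,y.
\end{equation}
This is weaker than the Euclidean Lipschitz condition on the gradient. It implies
$f(x)\leqslant f(y)+\la\nabla f(y),x-y\ra+\frac L2\|x-y\|_1^2$.

Here is the idea. Suppose that $\nabla f(y)$ is known and we move along $e_i$. The gradient
changes by a multiple of the $i$th column of the Hessian. This column is also the $i$th row,
that is, the gradient of the single function $\partial_if$, whose values we can query. By
concentration of measure, two values of a Lipschitz function give an estimate of its gradient
whose size in the $\infty$-norm is almost independent of $n$.

Let $Z$ be a standard Gaussian vector in $\RR^n$. It is shown in the proof of Theorem~1
of~\cite{GVG} that $(\E\|\zeta\|_\infty^4)^{1/2}\leqslant(32\ln n-8)/n$. Since
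$Z=\|Z\|_2\,\zeta$ with independent factors and $\E\|Z\|_2^4=n(n+2)$, we get
\begin{equation}\label{eq:norm}
(\E\|Z\|_\infty^4)^{1/2}\leqslant36\ln n.
\end{equation}
If $h$ is $\ell$-Lipschitz in the Euclidean norm, then (see~\cite{BLM})
\begin{equation}\label{eq:conc}
\PP\{|h(Z)-\E h(Z)|>r\}\leqslant2\exp\Big(-\frac{r^2}{2\ell^2}\Big),
\qquad\text{whence}\qquad \E|h(Z)-\E h(Z)|^4\leqslant16\ell^4.
\end{equation}
The function $h_\sigma(x)=\E h(x+\sigma Z)$ is infinitely differentiable, and
\begin{equation}\label{eq:stein}
\nabla h_\sigma(x)=\E\Big[\frac{h(x+\sigma Z)-h(x-\sigma Z)}{2\sigma}\,Z\Big].
\end{equation}

We use the prox-function $\omega(x)=\frac{\exp(1)}{2(a-1)}\|x\|_a^2$ with
$a=\frac{2\ln n}{2\ln n-1}$, and its Bregman divergence
$V(u,v)=\omega(u)-\omega(v)-\la\nabla\omega(v),u-v\ra$. The function $\frac12\|x\|_a^2$ is
$(a-1)$-strongly convex in the $a$-norm~\cite{BCL}, and
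$\|x\|_1^2\leqslant\exp(1)\|x\|_a^2$. Hence
\[
V(u,v)\geqslant\tfrac12\|u-v\|_1^2,\qquad V(u,0)\leqslant3R^2\ln n\quad(u\in Q).
\]

\subsection{Smooth functions}

For $y,d\in\RR^n$ with $d\ne0$, draw independently an index $I$ with
$\PP\{I=i\}=|d_i|/\|d\|_1$, a number $s$ uniform on $[0,1]$, and $Z$. Put
\[
D(y,d)=\|d\|_1\sign(d_I)\,
\frac{\partial_If(y+sd+\sigma Z)-\partial_If(y+sd-\sigma Z)}{2\sigma}\,Z,
\]
and let $D(y,0)=0$. Computing $D$ takes two partial derivatives.

\begin{lemma}\label{lem:est}
Under condition~\eqref{eq:smooth},
\[
\|\E D(y,d)-\nabla f(y+d)+\nabla f(y)\|_\infty\leqslant2L\sigma\sqrt n,\qquad
\E\|D(y,d)\|_\infty^2\leqslant144L^2\|d\|_1^2\ln n.
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:stein} to $h=\partial_if$ and use the symmetry of the Hessian of $f_\sigma$:
\[
\E D=\int_0^1\sum_id_i\,\nabla\partial_if_\sigma(y+sd)\,ds
=\int_0^1\frac{d}{ds}\nabla f_\sigma(y+sd)\,ds=\nabla f_\sigma(y+d)-\nabla f_\sigma(y).
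\]
Since $\|\nabla f_\sigma-\nabla f\|_\infty\leqslant L\sigma\sqrt n$ at every point, the first
bound follows. For fixed $I$ and $s$, the difference quotient in $D$ is an odd $L$-Lipschitz
function of $Z$. By~\eqref{eq:conc} its fourth moment is at most $16L^4$. The Cauchy--Schwarz
inequality and~\eqref{eq:norm} give the second bound.
\end{proof}

The method has parameters $T\in\mathbb N$ and $\gamma,\eta,\sigma>0$. Put
\[
m=\lceil2304(L/\gamma)^2\ln n\rceil,\qquad w_i=(1+1/m)^i,\qquad
W=\sum_{i=0}^{m-1}w_i=m(w_m-1).
\]
Start from $x_0=z_0=0$. For $t=1,\dots,T$, write $\theta=\theta_t=2/(t+1)$ and $z=z_{t-1}$, and
do the following.
\begin{enumerate}
\item Put $y=(1-\theta)x_{t-1}+\theta z$. Obtain a vector $\bar g$ with
$\|\bar g-\nabla f(y)\|_\infty\leqslant\eta$.
\item Put $v_0=z$. For $i=0,\dots,m-1$, with fresh randomness, let
\[
g_i=\bar g+D(y,\theta(v_i-z)),\qquad
v_{i+1}=\argmin_{v\in Q}\big\{\la g_i,v\ra+\gamma\theta\big(V(v,z)+mV(v,v_i)\big)\big\}.
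\]
\item Put $z_t=v_m$ and $x_t=(1-\theta)x_{t-1}+\theta W^{-1}\sum_{i=0}^{m-1}w_iv_{i+1}$.
\end{enumerate}

\begin{lemma}\label{lem:rate}
Let $f$ be convex and satisfy~\eqref{eq:smooth}, and put $\beta=\eta+2L\sigma\sqrt n$. Then
\[
\E f(x_T)-\min_Qf\leqslant\frac{24\gamma R^2\ln n}{(T+1)^2}+4R\beta.
\]
\end{lemma}

\begin{proof}
Let $u$ minimize $f$ on $Q$. Fix $t$ and put
$y(v)=(1-\theta)x_{t-1}+\theta v=y+\theta(v-z)$. Let $\E_i$ be the expectation conditional on
everything that precedes the draw of $g_i$. By Lemma~\ref{lem:est},
$g_i=\nabla f(y(v_i))+b_i+\xi_i$, where $\|b_i\|_\infty\leqslant\beta$, $\E_i\xi_i=0$, and
\begin{equation}\label{eq:var}
\E_i\|\xi_i\|_\infty^2\leqslant576L^2\theta^2\|v_i-z\|_1^2\ln n
\leqslant\tfrac12m\gamma^2\theta^2V(v_i,z).
\end{equation}
Write $r_i=\|v_{i+1}-v_i\|_1$. Smoothness and convexity give
\[
f(y(v_{i+1}))-f(y(u))\leqslant\theta\la g_i-b_i-\xi_i,\,v_{i+1}-u\ra+\tfrac12L\theta^2r_i^2.
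\]
The optimality condition for $v_{i+1}$ gives
\[
\la g_i,v_{i+1}-u\ra\leqslant\gamma\theta\big[V(u,z)+mV(u,v_i)-(m+1)V(u,v_{i+1})
-V(v_{i+1},z)-\tfrac12mr_i^2\big].
\]
Moreover, $|\la b_i,v_{i+1}-u\ra|\leqslant2R\beta$, and
\[
-\theta\la\xi_i,v_{i+1}-u\ra\leqslant-\theta\la\xi_i,v_i-u\ra
+\frac{\|\xi_i\|_\infty^2}{\gamma m}+\tfrac14\gamma m\theta^2r_i^2.
\]
Since $m\geqslant\sqrt m\geqslant48L/\gamma$, the terms with $r_i^2$ have a nonpositive sum.
Taking expectations and using~\eqref{eq:var}, we obtain
\begin{multline*}
\E[f(y(v_{i+1}))-f(y(u))]\leqslant2R\beta\theta
+\gamma\theta^2\,\E\big[V(u,z)+mV(u,v_i)-(m+1)V(u,v_{i+1})\big]\\
+\gamma\theta^2\,\E\big[\tfrac12V(v_i,z)-V(v_{i+1},z)\big].
\end{multline*}
Average these inequalities with weights $w_i/W$. The last bracket contributes at most zero,
because $v_0=z$ and $w_{i+1}\leqslant2w_i$. Since $(m+1)w_i=mw_{i+1}$ and $W+m=mw_m$, the first
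bracket telescopes to $\lambda(V(u,z)-V(u,v_m))$, where $\lambda=w_m/(w_m-1)\leqslant2$.

Put $\Delta_t=\E f(x_t)-f(u)\geqslant0$. By convexity,
\[
\Delta_t\leqslant(1-\theta_t)\Delta_{t-1}
+\lambda\gamma\theta_t^2\,\E[V(u,z_{t-1})-V(u,z_t)]+2R\beta\theta_t.
\]
Divide by $\theta_t^2$ and sum over $t$. We have $\theta_1=1$,
$(1-\theta_t)\theta_t^{-2}\leqslant\theta_{t-1}^{-2}$ and
$\theta_T^2\sum_{t\leqslant T}\theta_t^{-1}\leqslant2$. Therefore
$\Delta_T\leqslant2\gamma\theta_T^2V(u,0)+4R\beta$, as required.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $\kappa=LR^2/\eps\geqslant2$. For every convex compact $Q$ with $0\in Q\subset RB_1$, the
class of convex functions satisfying~\eqref{eq:smooth} can be solved with
\[
n+C\min\big\{\kappa^2\ln^3n,\ n^{3/4}\kappa^{1/2}\ln^{3/4}n\big\}
\]
partial derivatives.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:rate} take
\begin{equation}\label{eq:par}
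\gamma=\frac{\eps T^2}{240R^2\ln n},\qquad\eta=\frac{\eps}{80R},\qquad
\sigma=\frac{\eps}{160LR\sqrt n}.
\end{equation}
The expected error is at most $\eps/5$, so the method succeeds with probability at least $4/5$.
In step~1 compute the gradient exactly, using $n$ queries. With $K=\kappa^2\ln^3n$, the total
number of queries is at most
\[
T(n+2m)\leqslant T(n+2)+CK/T^3.
\]
If $K\leqslant n$, take $T=1$; in this case $K\leqslant n^{3/4}K^{1/4}$. If $K>n$, take
$T=\lceil(K/n)^{1/4}\rceil$, which gives at most $Cn^{3/4}K^{1/4}$ queries.
\end{proof}

\subsection{Directions of arbitrary sparsity}

Let $N_k$ be the least number of $k$-queries with which one can solve, on $Q=RB_1$, the class
of convex functions satisfying~\eqref{eq:smooth} and $\|\nabla f(0)\|_2\leqslant LR$. The last
condition holds automatically in the setting described at the start of the introduction.

\begin{theorem}\label{th:sparse}
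For $1\leqslant k\leqslant n$ and $\kappa\geqslant2$,
\[
\max\Big\{\frac n{3k},\ c\min\Big\{\kappa^2,\frac n{\ln n}\Big\}\Big\}
\leqslant N_k\leqslant C\Big(\frac nk\ln\kappa+\kappa^2\ln^3n\Big).
\]
In particular, for $\kappa\leqslant\sqrt n$ the number $N_k$ equals $n/k+\kappa^2$ up to
powers of $\ln n$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Use~\eqref{eq:par} with $T=1$. It is enough to estimate $g=\nabla f(0)$
within $\eta$ in the $\infty$-norm, with probability $0.97$. Split the coordinates into
$\lceil n/k\rceil$ blocks of size at most $k$, and put $H=(LR/\eta)^2=6400\kappa^2$. At most
$H$ blocks $B$ are \emph{heavy}, meaning that $\|g_B\|_2>\eta$.

In each block make $r=\lceil16\ln(100H)\rceil$ queries along standard Gaussian directions
supported on it. Let $s_B$ be the mean square of the answers. The chi-square lower tail bound
gives $\PP\{s_B<\|g_B\|_2^2/2\}\leqslant\exp(-r/16)$. Together with Markov's inequality, this
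shows that with probability at least $0.98$ we have $s_B\geqslant\|g_B\|_2^2/2$ for all heavy
blocks, and $\sum_Bs_B\leqslant100L^2R^2$. The method stops if the latter inequality fails.
Assume that both hold.

If $s_B<\eta^2/2$, the block is not heavy, and we estimate $g_B$ by zero. Otherwise
$s_B\geqslant\|g_B\|_2^2/2$, whether the block is heavy or not. In this case we average
$\la g,u\ra u$ over $m_B=\lceil4s_B\eta^{-2}\ln(200n)\rceil$ independent random sign vectors
$u$ supported on $B$. By Hoeffding's inequality, the error in a given coordinate exceeds
$\eta$ with probability at most
\[
2\exp\big(-m_B\eta^2/(2\|g_B\|_2^2)\big)\leqslant1/(100n).
\]
We have used at most $r\lceil n/k\rceil+CH\ln n$ queries, and step~2 adds $C\kappa^2\ln^3n$.

\emph{The bound $n/(3k)$.} Let $f(x)=\chi LRx_J$, where the index $J$ and the sign $\chi$ are
uniform and independent. A correct output has $\chi\hat x_J<0$. Fix the random seed of a method
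with $N$ queries, and run it with all answers equal to zero. Its directions cover at most $kN$
coordinates. If $J$ is not among them, the true run is the same and succeeds for at most one
sign. Hence $2/3\leqslant1/2+kN/(2n)$.

\emph{The remaining bound.} We use a standard argument from adaptive sensing;
compare~\cite{ACD}. Let $d\leqslant n$ be the largest integer with
$d/\ln d\leqslant4\kappa^2$. Then $d/\ln d\geqslant c\min\{\kappa^2,n/\ln n\}$. We may assume
that $d$ exceeds a large absolute constant, since otherwise the previous bound suffices.

Let $\xi$ be a standard Gaussian vector on the first $d$ coordinates, and let $J$ be uniform
among them. Put
\[
A=20\sqrt{\ln d},\qquad\lambda=\frac{LR}{3\sqrt d},\qquad f(x)=\lambda\la\xi+Ae_J,x\ra.
\]
With probability at least $0.99$ we have $\|\xi+Ae_J\|_2\leqslant3\sqrt d$ and
$\|\xi\|_\infty\leqslant A/10$. Then $f$ belongs to the class,
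$\min_Qf\leqslant-0.9\lambda AR$, and $f(\hat x)\geqslant\lambda A(\hat x_J-0.1R)$. The choice
of $d$ gives $\eps\leqslant0.3\lambda AR$. Thus a method that solves the class has
$\hat x_J\leqslant-R/2$ with probability at least $0.66$. If $A$ is replaced by zero, the output
is independent of $J$, and this probability is at most $2/d$. So the two joint laws of $J$,
the seed and the answers are at total variation distance at least $1/2$.

Since $f$ is linear, we may restrict the directions to the first $d$ coordinates and
orthonormalize them as they arrive, replacing redundant ones by zero. Given the past, the
answer to a unit direction $u_i$, divided by $\lambda$, is normal with variance one. Its mean
is $0$ under one law and $A(u_i)_J$ under the other. By the chain rule, the Kullback--Leibler
divergence of the first law from the second is
$\frac12A^2\,\E\sum_i(u_i)_J^2\leqslant A^2N/(2d)$, because $J$ is independent of the
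directions under the first law. Pinsker's inequality gives
$N\geqslant d/A^2=d/(400\ln d)$.
\end{proof}

\subsection{Nonsmooth functions}

Without smoothness there are two obstacles. A subgradient at one point need not be close to the
gradient of the smoothed function, and averaging whole subgradients costs too much. In
addition, $\partial_if$ may be discontinuous, so \eqref{eq:conc} does not apply to it. In both
cases convexity lets us use the concentration of $f$ itself.

\begin{theorem}\label{th:nonsmooth}
Let $0<\eps<MR$. For every convex compact $Q$ with $0\in Q\subset RB_1$, the class of convex
functions that are $M$-Lipschitz on $\RR^n$ in the Euclidean norm can be solved with
\[
2n+C\sqrt n\,(MR/\eps)^5\ln^{5/2}n
\]
partial derivatives. For $Q=RB_1$ at least $n/3$ are necessary.
\end{theorem}

\begin{proof}
The lower bound follows from the functions $\pm Mx_J$, as in Theorem~\ref{th:sparse}. For the
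upper bound, rescale so that $M=R=1$, and put $\delta=c\eps$ with a small constant $c$. If
$\delta<n^{-1/6}$, the projected subgradient method already uses at most
$Cn\delta^{-2}\leqslant C\sqrt n\,\delta^{-5}$ queries. So let $\delta\geqslant n^{-1/6}$, and
put
\[
\sigma=\delta/\sqrt n,\qquad\tau=8\sqrt{\ln n/n},\qquad\alpha=1/\sqrt n.
\]

\emph{Step 1: the smoothed gradient at one point.} As in~\cite{LSV}, we move to a random point
at which most coordinates are well behaved. Our shift is sparse. Let $Y$ have independent
coordinates, equal to $\tau$ and to $-\tau$ with probability $\alpha$ each, and to zero
otherwise. Then $\E\|Y\|_2^2=128\ln n/\sqrt n\leqslant C\delta^2$. Put $U=Y+\sigma Z$ and make
the $2n$ queries
\[
a_j^\pm=\partial_jf(U\pm\tau e_j),\qquad j=1,\dots,n.
\]
By~\eqref{eq:conc}, with probability at least $1-2(2n+1)n^{-8}$ we have
\[
|f(x+\sigma Z)-f_\sigma(x)|\leqslant4\sigma\sqrt{\ln n}=\delta\tau/2
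\]
at $x=Y$ and at all the points $x=Y\pm\tau e_j$. On this event, convexity of $f$ and $f_\sigma$
gives
\[
a_j^+\geqslant\frac{f(U+\tau e_j)-f(U)}\tau
\geqslant\frac{f_\sigma(Y+\tau e_j)-f_\sigma(Y)}\tau-\delta
\geqslant\partial_jf_\sigma(Y)-\delta.
\]
Similarly $a_j^-\leqslant\partial_jf_\sigma(Y)+\delta$. Hence
$|\partial_jf_\sigma(Y)|\leqslant2\delta$ for all $j$ outside the set
$S=\{j:\max(|a_j^+|,|a_j^-|)>\delta\}$.

The set $S$ is small. Indeed, by independence of the coordinates of $Y$,
\[
\E\big[(a_j^\pm)^2\,\mathbf 1\{Y_j=0\}\big]
=\frac{1-2\alpha}\alpha\,\E\big[(\partial_jf(U))^2\,\mathbf 1\{Y_j=\pm\tau\}\big].
\]
Sum over $j$ and over both signs, and use $\|f'(U)\|_2\leqslant1$. This gives
\[
\E|S|\leqslant2\alpha n+\alpha^{-1}\delta^{-2}\leqslant3\sqrt n\,\delta^{-2}.
\]
The method stops if $|S|>300\sqrt n\,\delta^{-2}$. Otherwise put $\bar g_j=0$ for $j\notin S$.
For $j\in S$, let $\bar g_j$ be the average of $\lceil2\delta^{-2}\ln(200n)\rceil$ values
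$\partial_jf(Y+\sigma Z')$, with fresh Gaussian vectors $Z'$. By the inequalities of Hoeffding
and Markov, with probability at least $0.9$ the method has not stopped and
\begin{equation}\label{eq:base}
\|\bar g-\nabla f_\sigma(Y)\|_\infty\leqslant2\delta,\qquad\|Y\|_2\leqslant C\delta.
\end{equation}
This step costs $2n+C\sqrt n\,\delta^{-4}\ln n$ queries. From now on we condition on its
outcome, assume~\eqref{eq:base}, and put $h(x)=f(Y+x)$.

\emph{Step 2: transporting the gradient.} Let $x\in Q$ and $m=\lceil\delta^{-2}\rceil$.
Following Maurey's empirical method~\cite{Pisier}, draw independent vectors $v_1,\dots,v_m$,
each equal to $\sign(x_i)e_i$ with probability $|x_i|$ and to zero with the remaining
probability. Put $X_l=(v_1+\dots+v_l)/m$ and $X_0=0$. Then $\E\|X_m-x\|_2\leqslant\delta$.

Draw $l$ uniformly from $\{1,\dots,m\}$, $s$ uniformly from $[0,1/m]$, and a fresh $Z$. With
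$w=X_{l-1}+sv_l$, put
\[
\widetilde D=\frac{\la h'(w+\sigma Z)-h'(w-\sigma Z),\,v_l\ra}{2\sigma}\,Z.
\]
This takes at most two partial derivatives. The average of $\la h'(w\pm\sigma Z),v_l\ra$ over
$l$ and $s$ is an integral along a polygonal path, and equals
$h(X_m\pm\sigma Z)-h(\pm\sigma Z)$. By~\eqref{eq:stein},
\begin{equation}\label{eq:mean}
\E\widetilde D=\E\nabla h_\sigma(X_m)-\nabla h_\sigma(0).
\end{equation}

To bound the second moment, fix $v_1,\dots,v_m$ and $l$, and consider
\[
\psi(s)=h(X_{l-1}+sv_l+\sigma Z)-h(X_{l-1}+sv_l-\sigma Z),\qquad0\leqslant s\leqslant1/m.
\]
This is a difference of two convex $1$-Lipschitz functions of $s$. So $|\psi'|\leqslant2$, and
$\psi'$ has total variation at most $4$. Integration by parts gives
\[
\int_0^{1/m}\psi'(s)^2\,ds=\big[\psi\psi'\big]_0^{1/m}-\int_0^{1/m}\psi\,d\psi'
\leqslant8\max|\psi|.
\]
For fixed $s$, the value $\psi(s)$ is an odd $2\sigma$-Lipschitz function of $Z$. The interval
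has a grid of mesh at most $\sigma$ with at most $\delta\sqrt n+2\leqslant n$ points. A union
bound in~\eqref{eq:conc} over this grid yields $\E\max\psi^2\leqslant C\sigma^2\ln n$. Since
$\widetilde D=\psi'(s)Z/(2\sigma)$ for almost every $s$, the Cauchy--Schwarz inequality
and~\eqref{eq:norm} give
\begin{equation}\label{eq:second}
\E\|\widetilde D\|_\infty^2\leqslant\frac{2m}{\sigma^2}\,
\E\big[\max|\psi|\cdot\|Z\|_\infty^2\big]
\leqslant\frac{Cm\ln^{3/2}n}\sigma\leqslant C\sqrt n\,\delta^{-3}\ln^{3/2}n.
\end{equation}

\emph{Step 3: mirror descent.} Put $g=\bar g+\widetilde D$. Since $h_\sigma$ is convex and
$1$-Lipschitz, every $u\in Q$ satisfies
\[
h_\sigma(x)-h_\sigma(u)\leqslant\la\nabla h_\sigma(X_m),x-u\ra+2\|X_m-x\|_2.
\]
By~\eqref{eq:base} and~\eqref{eq:mean}, it follows that
$h_\sigma(x)-h_\sigma(u)\leqslant\la\E g,x-u\ra+6\delta$. By~\eqref{eq:second} and
$\|\bar g\|_\infty\leqslant1$, we have
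$\E\|g\|_\infty^2\leqslant G^2:=C\sqrt n\,\delta^{-3}\ln^{3/2}n$.

Starting from $x^0=0$, make $T$ steps
$x^{i+1}=\argmin_{x\in Q}\{\rho\la g^i,x\ra+V(x,x^i)\}$, where $g^i$ is a fresh estimate at
$x^i$. The standard inequality for mirror descent~\cite{NJLS} is
\[
\sum_{i<T}\la g^i,x^i-u\ra\leqslant\frac{V(u,0)}\rho+\frac\rho2\sum_{i<T}\|g^i\|_\infty^2.
\]
Take $\rho=\delta/G^2$ and $T=\lceil6G^2\delta^{-2}\ln n\rceil$. The average $\hat x$ of
$x^0,\dots,x^{T-1}$ then satisfies $\E h_\sigma(\hat x)-\min_Qh_\sigma\leqslant7\delta$. Also
$|h_\sigma-f|\leqslant\|Y\|_2+\delta\leqslant C\delta$ everywhere. Hence
$\E f(\hat x)-\min_Qf\leqslant\eps/5$ if $c$ is small enough. The overall success probability is
at least $0.9\cdot0.8>2/3$, and this step costs
$2T\leqslant C\sqrt n\,\delta^{-5}\ln^{5/2}n$ queries.
\end{proof}

\section{Consequences and comparison with known methods}

The first consequence concerns the setting of~\cite{ACDS}, in which the solution is bounded in
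an $\ell_p$-norm. For unconstrained problems the output may be any point of $\RR^n$.

\begin{corollary}\label{cor:p}
Let $1\leqslant p<2$.

(a) Consider convex functions whose gradient is $L$-Lipschitz in the Euclidean norm and which
have a global minimizer in $RB_p$. For $\kappa>2$, the number of partial derivatives needed for
unconstrained minimization lies between $n/3$ and $n+C\kappa^{2p/(2-p)}\ln^3n$.

(b) Consider convex functions that are $M$-Lipschitz in the Euclidean norm. For $\eps<MR$, the
number needed for minimization over $RB_p$ lies between $n/3$ and
$2n+C\sqrt n\,(2MR/\eps)^{5p/(2-p)}\ln^{5/2}n$.
\end{corollary}

\begin{proof}
Let $x^*\in RB_p$ be a minimizer. Obtain $x'$ from it by setting to zero the entries of modulus
less than $\vartheta R$. Then $\|x^*-x'\|_2^2\leqslant\vartheta^{2-p}R^2$ and
$\|x'\|_1\leqslant R':=\vartheta^{1-p}R$.

In (a) take $\vartheta^{2-p}=1/\kappa$. Then $f(x')-f(x^*)\leqslant\eps/2$. Apply
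Theorem~\ref{th:smooth} on $R'B_1$ with accuracy $\eps/2$, noting that
$LR'^2/\eps=\kappa^{p/(2-p)}$. In (b) take $\vartheta^{2-p}=(\eps/(2MR))^2$. Again
$f(x')-f(x^*)\leqslant\eps/2$. Apply Theorem~\ref{th:nonsmooth} on $RB_p\cap R'B_1$ with
accuracy $\eps/2$, noting that $2MR'/\eps=(2MR/\eps)^{p/(2-p)}$.

The lower bounds follow as in Theorem~\ref{th:sparse}, from the functions
$\frac L2(x_J\pm R)^2$ and $\pm Mx_J$.
\end{proof}

The restriction $p<2$ in (a) cannot be removed. For $p=2$ and $\kappa\geqslant32$, every
randomized method needs at least $n\min\{n,\sqrt\kappa\}/4096$ exact function values, already
on quadratics~\cite[Theorem~2.1]{Dorn}. A partial derivative of a quadratic can be computed
from two values. Thus, for fixed $\kappa\geqslant32$ and $n\to\infty$, the cost is at most
$(1+o(1))n$ for each $p<2$, and at least $cn\sqrt\kappa$ for $p=2$.

For sparse solutions, restarts give linear convergence.

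\begin{corollary}
Let $f$ satisfy~\eqref{eq:smooth} and be $\mu$-strongly convex in the Euclidean norm. Suppose
that its minimizer $x^*$ has at most $s$ nonzero entries. Given $x^0$ with
$\|x^0-x^*\|_1\leqslant R$ and $0<\nu\leqslant1/2$, one can find $x^1$ such that
$\|x^1-x^*\|_1\leqslant R/2$ with probability at least $1-\nu$, using
\[
C\big(n+n^{3/4}(sL/\mu)^{1/2}\ln^{3/4}n\big)\ln(1/\nu)
\]
partial derivatives.
\end{corollary}

\begin{proof}
Put $r=R/(20\sqrt s)$. Apply Theorem~\ref{th:smooth} on $x^0+RB_1$ with $\eps=\mu r^2/2$, so
that $\kappa=800sL/\mu$. Repeat it $\lceil18\ln(1/\nu)\rceil$ times. With probability at least
$1-\nu$, more than half of the outputs are within Euclidean distance $r$ of $x^*$. Select an
output that is within $2r$ of more than half of the outputs. It is within $3r$ of $x^*$. Keep
its $s$ entries of largest modulus, and call the result $x^1$. Then
$\|x^1-x^*\|_2\leqslant6r$, and so $\|x^1-x^*\|_1\leqslant6r\sqrt{2s}\leqslant R/2$.
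\end{proof}

Next we show that perturbing the query point is essential. Following~\cite{CDHS}, call a
coordinate method \emph{zero-respecting} if its query points and its output vanish in every
coordinate $i$ for which no earlier query has returned $\partial_if\ne0$. The usual randomized,
greedy and accelerated coordinate methods for unconstrained problems, started at zero, are of
this type.

\begin{proposition}
For $\kappa\geqslant9$, a zero-respecting method that solves the class of
Corollary~\ref{cor:p}(a) needs at least $cn\min\{n,\kappa^{1/3}\}$ partial derivatives.
\end{proposition}

\begin{proof}
Put $m=\min\{\lfloor n/2\rfloor,\lfloor(\kappa/9)^{1/3}\rfloor\}$. Place Nesterov's
chain~\cite{Nes04} on uniformly random distinct coordinates $j_1,\dots,j_m$:
\[
f(x)=\frac L8\Big[\Big(x_{j_1}-\frac Rm\Big)^2+\sum_{t=1}^{m-1}(x_{j_t}-x_{j_{t+1}})^2\Big].
\]
The gradient is $L$-Lipschitz, and the minimum $0$ is attained in $RB_1\subset RB_p$. If
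$x_{j_m}=0$, then $f(x)\geqslant LR^2/(8m^3)>\eps$. So a successful run must obtain nonzero
answers at $j_1,\dots,j_m$, and it can first obtain them only in this order.

Up to the discovery of $j_{t-1}$, the answers do not depend on $j_t$. At that moment $j_t$ is
therefore uniform among at least $n/2$ indices. It is found within the next $n/20$ queries with
probability at most $1/10$; call such a stage short. A successful run with at most $mn/40$
queries has at least $m/2$ short stages. By Markov's inequality, this has probability at
most $1/5$.
\end{proof}

For $\kappa$ near $\sqrt n$, Theorem~\ref{th:smooth} is thus better than every zero-respecting
method by a factor $n^{1/6}$, up to logarithms.

Two limitations should be stated. First, all the bounds count oracle calls. The query points
are dense and the answers are assumed exact, so the bounds do not by themselves give faster
running times. Second, optimality is proved only in high dimension. For $\kappa\gg\sqrt n$ we
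do not know the exact number of partial derivatives needed, and we do not claim that the second
term in Theorem~\ref{th:nonsmooth} is sharp.

\end{document}
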